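\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\def\vg{\mathbf{g}} \def\vq{\mathbf{q}} \def\vs{\mathbf{s}}
\def\vu{\mathbf{u}} \def\vv{\mathbf{v}} \def\vw{\mathbf{w}}
\def\vx{\mathbf{x}} \def\vy{\mathbf{y}} \def\vz{\mathbf{z}}
\def\va{\mathbf{a}}
\def\fX{\mathcal{X}} \def\fY{\mathcal{Y}} \def\fO{\mathcal{O}}
\def\E{\mathbb{E}} \def\BR{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
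\newtheorem{remark}{Remark}

\begin{document}
\title{Nonsmooth Nonconvex-Concave Minimax Optimization:\\
A Short Analysis of Gradient-Free Descent Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{shi2026}. For a stochastic $L$-Lipschitz objective $f(\vx,\vy)$ that is $\mu$-strongly concave in $\vy$, projected gradient-free descent ascent finds an $(\eta_x,\eta_y,\delta,\epsilon)$-Goldstein saddle stationary point with $\fO(d^3L^5(\Delta+\delta L)\mu^{-3}\delta^{-4}\epsilon^{-3})$ function evaluations, where $d$ is the dimension and $\Delta$ is the initial primal gap.
The core of the proof is one deterministic inequality that holds for an arbitrary gradient estimate.
The primal function is never differentiated, so Danskin's theorem, Lipschitz continuity of the inner maximizer and smoothness of the primal function are not needed.
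The proof also shows that the final inner maximization of the algorithm can be omitted.
If it is kept, it must smooth in both variables, as the original analysis presumes. The printed pseudocode smooths only in $\vy$, and we give an example on which this fails.
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{prob}
\min_{\vx\in\fX}\max_{\vy\in\fY} f(\vx,\vy)\triangleq\E[F(\vx,\vy;\xi)]
\end{equation}
over closed convex sets $\fX\subseteq\BR^{d_x}$ and $\fY\subseteq\BR^{d_y}$.
The objective is Lipschitz, and concave in $\vy$. It need not be smooth or weakly convex, and it is accessed only through values of $F$.

When the objective is smooth and strongly concave in $\vy$, gradient descent ascent is usually analyzed as inexact gradient descent on the primal function $\max_{\vy}f(\cdot,\vy)$ \citep{lin2020,yang2022,chen2024}.
One shows that the inner maximizer is Lipschitz in $\vx$, deduces from Danskin's theorem that the primal function is smooth, and couples a descent estimate in $\vx$ with a tracking estimate in $\vy$.

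For nonsmooth objectives, \citet{shi2026} introduced Goldstein saddle stationary points (GSSPs) and the projected gradient-free descent ascent method (PGFDA).
Their main theorem (Theorem~2 there) bounds the cost of finding a GSSP in the strongly concave case.
Its proof applies the scheme above to a smoothed objective, obtains a stationary point of the corresponding primal function, and converts it into a GSSP.
However, the definition of a GSSP does not mention the primal function. One may therefore ask:
\emph{Does the proof need the gradient of the primal function at all?}

We show that it does not. The primal function enters our descent estimate only through the fact that, over one step, a maximum increases by no more than the function that attains it \emph{after} the step.
The projection defining the next $\vy$-iterate already shows that this new maximizer is nearby.
Two applications of the mean value theorem then give descent in both variables at once (Lemma~\ref{lem:step}).
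The theorem follows by summation, together with two standard estimates that we also prove.
The only result we quote is the basic proposition on uniform smoothing of a Lipschitz function.
Table~\ref{tab} compares the two proofs.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs. The middle column uses the numbering of \citet{shi2026}. Both proofs quote the facts on smoothing in Proposition~\ref{prop:smooth}.}\label{tab}
\small
\begin{tabular}{lll}
\toprule
Ingredient & \citet{shi2026} & This paper\\
\midrule
Danskin's theorem & Lemma 6 (quoted) & not used\\
Smoothness of the primal function & Proposition 4 (quoted) & not used\\
Error bounds, conversion to a GSSP & Lemmas 3, 7 (quoted), 10 & inequality \eqref{eq:near}, nonexpansiveness\\
Descent of the potential & Lemmas 5, 11, 12 & Lemma \ref{lem:step}\\
Variance recursion & Lemma 13 & Lemma \ref{lem:page} (same recursion)\\
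Inner maximization & Lemma 4 & Lemma \ref{lem:sgd} (same recursion)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Paper Organization}
Sections~\ref{sec:pre} and~\ref{sec:smooth} fix the setting and recall randomized smoothing.
Section~\ref{sec:gssp} states the algorithm, three lemmas and the main theorem, and Appendix~\ref{app:main} contains their complete proofs.
Section~\ref{sec:ggsp} is a supplement on the nested-loop method of \citet{shi2026}.
Section~\ref{sec:related} discusses earlier analyses, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

This section records the assumptions and the convergence criterion of \citet{shi2026}.
We write $\vz=(\vx,\vy)$ and $d=d_x+d_y$, and denote Euclidean projection by $\Pi$.

\subsection{Assumptions}

Fix $\delta>0$, and let $\fX_\delta$ and $\fY_\delta$ be the closed $\delta$-neighborhoods of $\fX$ and $\fY$.

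\begin{assumption}\label{asm:lip}
Each $F(\cdot\,;\xi)$ is $L(\xi)$-Lipschitz on $\fX_\delta\times\fY_\delta$, and $\E[L(\xi)^2]\le L^2$.
\end{assumption}

\begin{assumption}\label{asm:set}
The sets $\fX$ and $\fY$ are closed and convex, and $\fY$ has diameter $D_y\in(0,\infty)$.
For the primal function $\Phi(\vx)\triangleq\max_{\vy\in\fY}f(\vx,\vy)$ and the initial point $\vx_0$, the gap $\Delta\triangleq\Phi(\vx_0)-\inf_\fX\Phi$ is finite.
\end{assumption}

\begin{assumption}\label{asm:sc}
For some $\mu>0$ and every $\vx\in\fX_\delta$, the function $f(\vx,\cdot)$ is $\mu$-strongly concave on~$\fY_\delta$.
\end{assumption}

\subsection{Goldstein Saddle Stationary Points}

The Goldstein subdifferential $\partial_\delta f(\vz)$ is the convex hull of the Clarke subgradients of $f$ at points within distance $\delta$ of $\vz$ \citep{goldstein1977}.
For step sizes $\eta_x,\eta_y>0$, define the gradient mappings
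\[
G_x(\vx,\vu)=\frac{\vx-\Pi_\fX(\vx-\eta_x\vu)}{\eta_x}
\qquad\text{and}\qquad
G_y(\vy,\vv)=\frac{\Pi_\fY(\vy+\eta_y\vv)-\vy}{\eta_y}.
\]
Since projections are nonexpansive, both are $1$-Lipschitz in the second argument, and $G_y$ is $(2/\eta_y)$-Lipschitz in the first.

\begin{definition}[\citealp{shi2026}]\label{def:gssp}
A point $\vz\in\fX\times\fY$ is an $(\eta_x,\eta_y,\delta,\epsilon)$-GSSP of \eqref{prob} if
\[
\min_{(\vu,\vv)\in\partial_\delta f(\vz)}\norm{G_x(\vx,\vu)}\le\epsilon
\qquad\text{and}\qquad
\min_{(\vu,\vv)\in\partial_\delta f(\vz)}\norm{G_y(\vy,\vv)}\le\epsilon .
\]
A random point is a GSSP \emph{in expectation} if both minima have mean at most $\epsilon$.
\end{definition}

Every feasible point qualifies when $\epsilon\ge L$, so we assume $0<\epsilon\le L$ throughout.

\section{Randomized Smoothing}\label{sec:smooth}

For $h:\BR^n\to\BR$ and $\nu>0$, let $h_\nu(\vz)=\E[h(\vz+\nu\vq)]$ with $\vq$ uniform in the unit ball.
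The following facts build on \citet{flaxman2005}, \citet{yousefian2012} and \citet{shamir2017}.

\begin{proposition}[{\citealp[Proposition 2.2, Theorem 3.1, Lemma D.1]{lin2022}}]\label{prop:smooth}
There is an absolute constant $c\ge1$ such that the following hold for every $\ell$-Lipschitz $h:\BR^n\to\BR$.
\begin{enumerate}
\item[(a)] $|h_\nu-h|\le\nu\ell$, the gradient $\nabla h_\nu$ exists and is $(c\sqrt n\,\ell/\nu)$-Lipschitz, and $\nabla h_\nu(\vz)\in\partial_\nu h(\vz)$.
\item[(b)] For $\vw$ uniform on the unit sphere, the vector $\frac{n}{2\nu}(h(\vz+\nu\vw)-h(\vz-\nu\vw))\vw$ has mean $\nabla h_\nu(\vz)$ and second moment at most $16\sqrt{2\pi}\,n\ell^2\le41n\ell^2$.
\end{enumerate}
\end{proposition}

All queries below lie in $\fX_\delta\times\fY_\delta$, so we may regard each $F(\cdot\,;\xi)$ as extended to $\BR^d$ with the same Lipschitz constant. Put
\[
M=\frac{c\sqrt d\,L}{\delta},\qquad \kappa=\frac M\mu,\qquad
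\Psi(\vx)=\max_{\vy\in\fY}f_\delta(\vx,\vy),\qquad
\vy^*(\vx)=\argmax_{\vy\in\fY}f_\delta(\vx,\vy).
\]
Then $\nabla f_\delta$ is $M$-Lipschitz and $|\Psi-\Phi|\le\delta L$.
For $\vx\in\fX$, the function $f_\delta(\vx,\cdot)$ is $\mu$-strongly concave on $\fY$, being an average of such functions. In particular $\kappa\ge1$.
By part~(b), the estimator
\[
\vg(\vz;\vw,\xi)=\frac d{2\delta}\big(F(\vz+\delta\vw;\xi)-F(\vz-\delta\vw;\xi)\big)\vw
\]
has mean $\nabla f_\delta(\vz)$ and second moment at most $41dL^2$.
We write $\vg(\vz;S)$ for its average over a batch $S$ of independent pairs $(\vw,\xi)$.
By part~(a), both minima in Definition~\ref{def:gssp} are at most
\[
r(\vz)\triangleq\norm{G_x(\vx,\nabla_xf_\delta(\vz))}+\norm{G_y(\vy,\nabla_yf_\delta(\vz))},
\]
so it suffices to bound this residual.

\section{Finding Approximate GSSPs}\label{sec:gssp}

We recall PGFDA and then state the steps of its analysis.

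\subsection{The Algorithm}

Algorithm~\ref{alg:main} runs projected descent ascent on $f_\delta$ with the PAGE estimator of \citet{li2021}.
Before and after the loop, it maximizes over $\vy$ by Algorithm~\ref{alg:sub}.

\begin{algorithm}[t]
\caption{PGFDA \citep{shi2026}, started at $(\vx_0,\vy_{-1})\in\fX\times\fY$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\vy_0=\text{Ascent}(\vx_0,\vy_{-1},\delta,K_{\rm in},\text{partial})$
\FOR{$t=0,\dots,T-1$}
\STATE with probability $p$ (always if $t=0$): $\vg_t=\vg(\vz_t;S_t)$ for a fresh batch of size $\tilde b$
\STATE otherwise: $\vg_t=\vg_{t-1}+\vg(\vz_t;S_t)-\vg(\vz_{t-1};S_t)$ for a fresh batch of size $b$
\STATE $\vx_{t+1}=\Pi_\fX(\vx_t-\eta_x\vu_t)$ and $\vy_{t+1}=\Pi_\fY(\vy_t+\eta_y\vv_t)$, where $(\vu_t,\vv_t)=\vg_t$
\ENDFOR
\STATE draw $j$ uniformly from $\{0,\dots,T-1\}$
\STATE \textbf{return} $(\vx_j,\vy_{\rm out})$, where $\vy_{\rm out}=\text{Ascent}(\vx_j,\vy_j,\delta,K_{\rm out},\text{joint})$
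\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\text{Ascent}(\vx,\vy_0,\nu,K,\text{mode})$}\label{alg:sub}
\begin{algorithmic}[1]
\FOR{$k=0,\dots,K-1$}
\STATE partial mode: $\vs=\mathbf 0$; joint mode: $\vs$ is the $\vx$-block of a uniform point in the unit ball of $\BR^d$
\STATE set $\nu'=\nu\sqrt{1-\norm{\vs}^2}$, and draw $\xi$ and a uniform unit vector $\vw\in\BR^{d_y}$
\STATE $\vv_k=\frac{d_y}{2\nu'}\big(F(\vx+\nu\vs,\vy_k+\nu'\vw;\xi)-F(\vx+\nu\vs,\vy_k-\nu'\vw;\xi)\big)\vw$
\STATE $\vy_{k+1}=\Pi_\fY(\vy_k+\theta_k\vv_k)$, where $\theta_k=2/(\mu(k+1))$
\ENDFOR
\STATE \textbf{return} $\bar\vy=\frac2{K(K-1)}\sum_{k=0}^{K-1}k\vy_k$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:joint}
The text and the proof of \citet{shi2026} treat the last call as maximizing $f_\delta(\vx_j,\cdot)$, and the joint mode does so.
Their pseudocode uses the partial mode, which smooths only in $\vy$ and thus maximizes a different function.
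The mode of the last call is our only departure from their pseudocode. Proposition~\ref{prop:example} shows that a correction is needed there.
\end{remark}

\subsection{The Complexity Analysis}

We use the step sizes and the potential
\begin{equation}\label{eq:steps}
\eta_y=\frac1{8M},\qquad \eta_x=\frac{\eta_y}{(4\kappa)^2},\qquad V(\vz)=2\Psi(\vx)-f_\delta(\vz).
\end{equation}
The first lemma contains all the minimax reasoning. It says that, up to the gradient error, a long step decreases $V$ and a short step certifies stationarity.

\begin{lemma}\label{lem:step}
Under Assumptions \ref{asm:lip}--\ref{asm:sc}, let $\vz\in\fX\times\fY$ and let $\vg=(\vu,\vv)\in\BR^d$ be arbitrary.
Put $\vx^+=\Pi_\fX(\vx-\eta_x\vu)$, $\vy^+=\Pi_\fY(\vy+\eta_y\vv)$, and
\[
e=\norm{\vg-\nabla f_\delta(\vz)},\qquad
R=\frac1{\eta_y}\sqrt{(4\kappa)^2\norm{\vx^+-\vx}^2+\norm{\vy^+-\vy}^2}.
\]
Then
\begin{enumerate}
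\item[(a)] $V(\vz^+)-V(\vz)\le\eta_y(4e^2-R^2/4)$;
\item[(b)] $r(\vz)\le5\kappa R+2e$ and $\mu\norm{\vy-\vy^*(\vx)}\le2R+e$.
\end{enumerate}
\end{lemma}

Let $e_t$ and $R_t$ denote these quantities at iteration $t$. The other two lemmas are standard.

\begin{lemma}\label{lem:page}
Under the same assumptions, run Algorithm~\ref{alg:main} with \eqref{eq:steps}, $p=1/m$, $b=dm$ and $\tilde b=dm^2$ for an integer $m\ge1$. Then
$\E[e_j^2]\le41L^2/m^2+\E[R_j^2]/64$.
\end{lemma}

\begin{lemma}\label{lem:sgd}
Under the same assumptions, run Algorithm~\ref{alg:sub} with $\vy_0\in\fY$, $K\ge2$ and $0<\nu\le\delta$.
In partial mode, let $\vx\in\fX_\delta$ and $\phi=(f(\vx,\cdot))_\nu$. In joint mode, let $\vx\in\fX$ and $\phi=f_\nu(\vx,\cdot)$.
Then the maximizer $\hat\vy$ of $\phi$ on $\fY$ satisfies
\[
\frac\mu2\,\E\norm{\bar\vy-\hat\vy}^2\le\E[\phi(\hat\vy)-\phi(\bar\vy)]\le\frac{82d_yL^2}{\mu K}.
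\]
\end{lemma}

Summing Lemma~\ref{lem:step}(a) gives the main theorem. The parameter $\gamma$ is the accuracy of the first inner maximization.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{asm:lip}--\ref{asm:sc}, let $\gamma>0$, $\Lambda=\Delta+6\delta L+\gamma$, $\tau=\epsilon/(80\kappa)$ and $m=\lceil40L/\tau\rceil$.
Run Algorithm~\ref{alg:main} with the step sizes \eqref{eq:steps} and
\begin{gather*}
p=\frac1m,\qquad b=dm,\qquad\tilde b=dm^2,\qquad T=\left\lceil\frac{16\Lambda}{\eta_y\tau^2}\right\rceil,\\
K_{\rm in}=1+\left\lceil\frac{82d_yL^2}{\mu\gamma}\right\rceil,\qquad d_ym^2\le K_{\rm out}\le\kappa d_ym^2 .
\end{gather*}
Then $\E[r(\vx_j,\vy_{\rm out})]\le\epsilon$ and $\E[r(\vx_j,\vy_j)]\le\epsilon$, so both points are $(\eta_x,\eta_y,\delta,\epsilon)$-GSSPs in expectation.
The expected number of evaluations of $F$ is at most $2K_{\rm in}+10dmT$, which for $\gamma=\delta L$ is
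\begin{equation}\label{eq:cost}
\fO\left(\frac{d^3L^5(\Delta+\delta L)}{\mu^3\delta^4\epsilon^3}\right).
\end{equation}
\end{theorem}

\begin{remark}
In terms of the problem data,
\[
\eta_x=\Theta\Big(\frac{\mu^2\delta^3}{d^{3/2}L^3}\Big),\quad
\eta_y=\Theta\Big(\frac{\delta}{d^{1/2}L}\Big),\quad
m=\Theta\Big(\frac{d^{1/2}L^2}{\mu\delta\epsilon}\Big),\quad
T=\Theta\Big(\frac{d^{3/2}L^3\Lambda}{\mu^2\delta^3\epsilon^2}\Big).
\]
With $\gamma=1$ and the largest allowed $K_{\rm out}$, every parameter has the order prescribed in Theorem~2 of \citet{shi2026}, taking their $\tilde\eta_y$ to be $\eta_y$.
The term $10dmT$ then carries the factor $\Delta+\delta L+1$, as in their proof. The choice $\gamma=\delta L$ gives the bound exactly as they state it.
In addition, Theorem~\ref{thm:main} shows that the last call can be shortened by a factor $\kappa$, or omitted.
\end{remark}

The next example shows that the last call cannot use the partial mode.

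\begin{proposition}\label{prop:example}
Let $\fX=[2,4]$, $\fY=[-3,3]$, $\delta=1$ and $F(x,y;\xi)=(x^2-\frac{37}4)y-\frac{y^2}{16}$.
Run Algorithm~\ref{alg:main} as in Theorem~\ref{thm:main}, but with the last call in partial mode.
Then the first minimum in Definition~\ref{def:gssp} is at least $3/2$ at the output, with probability tending to one as $\epsilon\to0$.
\end{proposition}

The concave case follows by regularization, as in Corollary~3 of \citet{shi2026}. We add an explicit smallness condition on $\epsilon$, which controls the effect of the regularizer on $L$ and $\Delta$.

\begin{corollary}\label{cor}
Suppose Assumptions \ref{asm:lip} and \ref{asm:set} hold, $f(\vx,\cdot)$ is concave on $\fY_\delta$ for all $\vx\in\fX_\delta$, and $\epsilon\le\min\{L,\,LD_y/\delta,\,(\Delta+\delta L)/D_y\}$.
Then Algorithm~\ref{alg:main}, applied with suitable parameters to $F-\frac{\epsilon}{4D_y}\norm{\vy-\vy_{-1}}^2$, finds an $(\eta_x,\eta_y,\delta,\epsilon)$-GSSP of \eqref{prob} in expectation with
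$\fO(d^3L^5D_y^3(\Delta+\delta L)\delta^{-4}\epsilon^{-6})$ expected evaluations.
\end{corollary}

\section{Finding Approximate GGSPs}\label{sec:ggsp}

This section is not needed for Theorem~\ref{thm:main}. It recovers the second complexity bound of \citet{shi2026} (Theorem~4 there) for a slight variant of their nested-loop method.

A point $\vx\in\fX$ is an $(\eta_x,\delta,\epsilon)$-generalized Goldstein stationary point (GGSP) of $\Phi$ if $\norm{G_x(\vx,\vu)}\le\epsilon$ for some $\vu\in\partial_\delta\Phi(\vx)$ \citep{liu2024}.
The method iterates $\vx_{t+1}=\Pi_\fX(\vx_t-\eta_x\vu_t)$ and returns $\vx_j$ with $j$ uniform in $\{0,\dots,T-1\}$.
Here $\vu_t$ is the average of $b$ vectors $\frac{d_x}{2\delta}Q\vw$, each formed from a fresh uniform unit vector $\vw\in\BR^{d_x}$ and fresh samples $\xi_k$ by
\begin{gather*}
\vx^\pm=\vx_t\pm\delta\vw,\qquad \vy^\pm=\text{Ascent}(\vx^\pm,\text{any point of }\fY,\nu,K,\text{partial}),\\
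Q=\frac1K\sum_{k=1}^K\big(F(\vx^+,\vy^+;\xi_k)-F(\vx^-,\vy^-;\xi_k)\big).
\end{gather*}

\begin{theorem}\label{thm:nested}
Under Assumptions \ref{asm:lip}--\ref{asm:sc}, take $\eta_x=\delta/(2c\sqrt{d_x}L)$, $\nu=\min\{\delta,L/(\mu K)\}$ and
\[
T=\Theta\Big(\frac{d_x^{1/2}L(\Delta+\delta L)}{\delta\epsilon^2}\Big),\qquad
b=\Theta\Big(\frac{d_xL^2}{\epsilon^2}\Big),\qquad
K=\Theta\Big(\frac{d_x^2d_yL^4}{\mu^2\delta^2\epsilon^2}\Big)
\]
with large enough absolute constants. Then $\vx_j$ is an $(\eta_x,\delta,\epsilon)$-GGSP of $\Phi$ in expectation, and the number of evaluations is
$6TbK=\fO(d_x^{7/2}d_yL^7(\Delta+\delta L)\mu^{-2}\delta^{-3}\epsilon^{-6})$.
\end{theorem}

\begin{remark}
\citet{shi2026} use a single sample in $Q$, and bound the variance of $\frac{d_x}{2\delta}Q\vw$ with exact maximizers by $\fO(d_xL^2)$. We average because that bound can fail.
Take $F=(x+\xi)y-\mu y^2/2$ with a random sign $\xi$, $\fX=\fY=[-1,1]$ and $\delta=\mu\le1$. Then $L=\fO(1)$, while that estimator equals $\xi/\mu$ at $x=0$.
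\end{remark}

\section{Comparison with Related Work}\label{sec:related}

The criterion, the algorithms and the rates are due to \citet{shi2026}, and we know of no other proof of their theorem.
Several of our tools are also known.
The potential $V$ belongs to the family $\Psi+\alpha(\Psi-f_\delta)$ of \citet{yang2020}, which is also used by \citet{yang2022}, \citet{chen2024} and \citet{shi2026}.
Lemma~\ref{lem:page} is the recursion of \citet{li2021}, with the bound on two-point estimators of \citet{chen2023}.
Lemma~\ref{lem:sgd} is the argument of \citet{lacoste2012}.
Comparing two maxima at a common maximizer is classical, as is measuring optimality after a projected step \citep[see][]{nesterov2013}.
Our contribution is to combine these last two devices in Lemma~\ref{lem:step}. It differs from earlier analyses as follows.

\begin{enumerate}
\item The closest proofs, those of \citet{shi2026} and \citet{chen2024}, start from the smoothness of the primal function and carry its gradient through the computation. Lemma~\ref{lem:step} uses only the definition of $\Psi$ as a maximum, and tracks only the two scalars $R$ and $e$.
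\item The proof of Lemma~11 of \citet{shi2026} discards a cross term, called $A_2$ there, as having mean zero. That argument requires $\vg_t$ to be unbiased given $\vz_t$, which a recursive estimator need not be. Lemma~\ref{lem:step} holds for every vector $\vg$, so the issue does not arise.
\item \citet{lin2020}, \citet{bot2023} and \citet{tapia2026} control the distance to the moving maximizer along the iterations. We need no such tracking estimate, because we never compare maximizers at two different points.
\item \citet{xu2023} and \citet{ma2026} use potentials that do not contain the primal function. They treat alternating updates with exact gradients, and the latter work assumes an unconstrained, three times differentiable objective. These analyses do not cover PGFDA.
\end{enumerate}

\section{Conclusion and Future Directions}\label{sec:end}

The complexity bound for PGFDA follows from one deterministic inequality and two standard stochastic estimates, with no regularity theory for the inner problem.
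We have not improved the rate. For constrained nonsmooth minimization, \citet{buzaglo2026} obtained linear dependence on the dimension by a reduction to online learning. A natural next question is whether that approach can lower~\eqref{eq:cost}.

\begin{thebibliography}{99}\small
\bibitem[Bo\c{t} and B\"ohm(2023)]{bot2023} R.~I. Bo\c{t} and A.~B\"ohm. Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. \emph{SIAM J. Optim.}, 2023.
\bibitem[Buzaglo and Kornowski(2026)]{buzaglo2026} G.~Buzaglo and G.~Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
\bibitem[Chen et~al.(2023)]{chen2023} L.~Chen, J.~Xu, and L.~Luo. Faster gradient-free algorithms for nonsmooth nonconvex stochastic optimization. In \emph{ICML}, 2023.
\bibitem[Chen et~al.(2024)]{chen2024} L.~Chen, H.~Ye, and L.~Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. In \emph{AISTATS}, 2024.
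\bibitem[Flaxman et~al.(2005)]{flaxman2005} A.~Flaxman, A.~Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{SODA}, 2005.
\bibitem[Goldstein(1977)]{goldstein1977} A.~A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.}, 1977.
\bibitem[Lacoste-Julien et~al.(2012)]{lacoste2012} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem[Li et~al.(2021)]{li2021} Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In \emph{ICML}, 2021.
\bibitem[Lin et~al.(2020)]{lin2020} T.~Lin, C.~Jin, and M.~I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In \emph{ICML}, 2020.
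\bibitem[Lin et~al.(2022)]{lin2022} T.~Lin, Z.~Zheng, and M.~I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. In \emph{NeurIPS}, 2022. Numbering as in arXiv:2209.05045.
\bibitem[Liu et~al.(2024)]{liu2024} Z.~Liu, C.~Chen, L.~Luo, and B.~K.~H. Low. Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization. In \emph{ICML}, 2024.
\bibitem[Ma et~al.(2026)]{ma2026} B.~Ma, N.~Xiao, and J.~Zhang. Line-search and adaptive step sizes for nonconvex-strongly-concave minimax optimization. arXiv:2601.10086, 2026.
\bibitem[Nesterov(2013)]{nesterov2013} Y.~Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.}, 2013.
\bibitem[Shamir(2017)]{shamir2017} O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{JMLR}, 2017.
\bibitem[Shi and Luo(2026)]{shi2026} J.~Shi and L.~Luo. Nonsmooth nonconvex-concave minimax optimization: Convergence criteria and algorithms. arXiv:2604.21371, 2026.
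\bibitem[Tapia-Riera et~al.(2026)]{tapia2026} G.~Tapia-Riera, C.~Castera, and N.~Papadakis. On the convergence of proximal algorithms for weakly-convex min-max optimization. arXiv:2603.28484, 2026.
\bibitem[Xu et~al.(2023)]{xu2023} Z.~Xu, H.~Zhang, Y.~Xu, and G.~Lan. A unified single-loop alternating gradient projection algorithm for nonconvex-concave and convex-nonconcave minimax problems. \emph{Math. Program.}, 2023.
\bibitem[Yang et~al.(2020)]{yang2020} J.~Yang, N.~Kiyavash, and N.~He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. In \emph{NeurIPS}, 2020.
\bibitem[Yang et~al.(2022)]{yang2022} J.~Yang, A.~Orvieto, A.~Lucchi, and N.~He. Faster single-loop algorithms for minimax optimization without strong concavity. In \emph{AISTATS}, 2022.
\bibitem[Yousefian et~al.(2012)]{yousefian2012} F.~Yousefian, A.~Nedi\'c, and U.~V. Shanbhag. On stochastic gradient and subgradient methods with adaptive steplength sequences. \emph{Automatica}, 2012.
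\end{thebibliography}

\appendix

\section{Proofs for the Main Theorem}\label{app:main}

\subsection{Proof of Lemma \ref{lem:step}}

\begin{proof}
Let $A=4\kappa\norm{\vx^+-\vx}/\eta_y$ and $B=\norm{\vy^+-\vy}/\eta_y$, so that $R^2=A^2+B^2$.
Since $\norm{\vz^+-\vz}\le\eta_yR$ and $M\eta_y=1/8$, we have
\begin{equation}\label{eq:rect}
\norm{\nabla f_\delta-\vg}\le\rho\triangleq e+R/8
\qquad\text{on the rectangle }[\vx,\vx^+]\times[\vy,\vy^+].
\end{equation}
The projection inequality $\ip{\va-\Pi(\va)}{\vq-\Pi(\va)}\le0$, valid for every feasible $\vq$, gives
\begin{equation}\label{eq:proj}
\ip{\vu}{\vx^+-\vx}\le-\eta_yA^2,\quad
\ip{\vv}{\vy^+-\vy}\ge\eta_yB^2,\quad
\ip{\vv}{\vq-\vy^+}\le B\norm{\vq-\vy^+}\ \ (\vq\in\fY).
\end{equation}
Let $\hat\vx\in\{\vx,\vx^+\}$ and $\hat\vy=\vy^*(\hat\vx)$.
Strong concavity and the optimality of $\hat\vy$ give
$\mu\norm{\hat\vy-\vy^+}^2\le\ip{\nabla_yf_\delta(\hat\vx,\vy^+)}{\hat\vy-\vy^+}$.
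By \eqref{eq:rect} and the last inequality in \eqref{eq:proj}, it follows that
\begin{equation}\label{eq:near}
\mu\norm{\vy^*(\hat\vx)-\vy^+}\le B+\rho .
\end{equation}

(a) Fix $\hat\vy=\vy^*(\vx^+)$. On the segment $[\vx,\vx^+]\times\{\hat\vy\}$, inequalities \eqref{eq:rect} and \eqref{eq:near} give
$\norm{\nabla f_\delta-\vg}\le\rho+M\norm{\hat\vy-\vy^+}\le\kappa(B+2\rho)$.
The mean value theorem, on this segment and on $[\vz,\vz^+]$, yields
\begin{align*}
\Psi(\vx^+)-\Psi(\vx)\le f_\delta(\vx^+,\hat\vy)-f_\delta(\vx,\hat\vy)&\le\ip{\vu}{\vx^+-\vx}+\tfrac14\eta_yA(B+2\rho),\\
f_\delta(\vz)-f_\delta(\vz^+)&\le-\ip{\vu}{\vx^+-\vx}-\ip{\vv}{\vy^+-\vy}+\eta_y\rho R.
\end{align*}
Add twice the first line to the second. Using \eqref{eq:proj}, $AB\le R^2/2$ and $A\le R$, we obtain
\[
\frac{V(\vz^+)-V(\vz)}{\eta_y}\le-R^2+\frac{AB}2+\rho(A+R)
\le-\frac{3R^2}4+2\rho R=-\frac{R^2}2+2eR\le4e^2-\frac{R^2}4 .
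\]

(b) We have $\norm{G_x(\vx,\vu)}=4\kappa A$ and $\norm{G_y(\vy,\vv)}=B$, so $r(\vz)\le4\kappa A+B+2e\le5\kappa R+2e$.
Taking $\hat\vx=\vx$ in \eqref{eq:near} and using $\mu\eta_y\le1/8$ gives
$\mu\norm{\vy-\vy^*(\vx)}\le B/8+B+\rho\le2R+e$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:page}}

\begin{proof}
Condition on the run up to $\vg_t$, which determines $\vz_{t+1}$.
A batch of size $\tilde b$ has mean squared error at most $\sigma^2\triangleq41L^2/m^2$.
A recursive update adds to the old error the centered average of $b$ independent copies of $\vg(\vz_{t+1};\vw,\xi)-\vg(\vz_t;\vw,\xi)$.
Each copy has norm at most $dL(\xi)\eta_yR_t/\delta$, so the average has variance at most $(dL\eta_yR_t/\delta)^2/b\le pR_t^2/64$. Hence
\[
\E[e_0^2]\le\sigma^2,\qquad \E[e_{t+1}^2]\le p\sigma^2+(1-p)\E[e_t^2]+\frac p{64}\E[R_t^2].
\]
By induction, $\E[e_t^2]\le\sigma^2+\frac1{64}\sum_{s<t}p(1-p)^{t-1-s}\,\E[R_s^2]$.
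Now average over $t<T$ and use $\sum_{i\ge0}p(1-p)^i=1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sgd}}

\begin{proof}
Given the $\vx$-block $\vs$ of a uniform point in the unit ball, its $\vy$-block is uniform in the ball of radius $\sqrt{1-\norm{\vs}^2}$.
So in both modes $\phi=\E_{\vs}[(f(\vx+\nu\vs,\cdot))_{\nu'}]$.
The averaged functions are $\mu$-strongly concave on $\fY$, hence so is $\phi$, and the first inequality follows.
Their gradients are bounded by $L$, so we may differentiate under $\E_{\vs}$. Proposition~\ref{prop:smooth}(b) then gives
$\E[\vv_k\mid\vy_k]=\nabla\phi(\vy_k)$ and $\E\norm{\vv_k}^2\le41d_yL^2$.

Let $a_k=\E\norm{\vy_k-\hat\vy}^2$ and $\Gamma_k=\E[\phi(\hat\vy)-\phi(\vy_k)]$.
Nonexpansiveness of $\Pi_\fY$ and strong concavity give
$a_{k+1}\le(1-\mu\theta_k)a_k-2\theta_k\Gamma_k+41d_yL^2\theta_k^2$.
Multiplying by $k/(2\theta_k)$, we get
\[
k\Gamma_k\le\frac\mu4\big((k-1)k\,a_k-k(k+1)\,a_{k+1}\big)+\frac{41d_yL^2}\mu .
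\]
Sum over $1\le k\le K-1$, divide by $K(K-1)/2$, and apply Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Each of the two smoothings changes $f$ by at most $\delta L$, so Lemma~\ref{lem:sgd} gives $\E[f_\delta(\vz_0)]\ge\Phi(\vx_0)-\gamma-3\delta L$.
Thus $\E[V(\vz_0)]\le\Phi(\vx_0)+\gamma+5\delta L$.
Since $V\ge\Psi\ge\inf_\fX\Phi-\delta L$, we have $\E[V(\vz_0)-V(\vz_T)]\le\Lambda$.

Sum Lemma~\ref{lem:step}(a) over $t<T$, and apply Lemma~\ref{lem:page} with $41L^2/m^2\le\tau^2/32$:
\[
\E[R_j^2]\le\frac{4\Lambda}{\eta_yT}+16\,\E[e_j^2]\le\frac{\tau^2}4+\frac{\tau^2}2+\frac14\E[R_j^2].
\]
All terms are finite because each $\vg_t$ is square integrable.
Therefore $\E[R_j^2]\le\tau^2$, and then $\E[e_j^2]\le\tau^2$.
Lemma~\ref{lem:step}(b) gives
\[
\E[r(\vx_j,\vy_j)]\le7\kappa\tau\le\epsilon
\qquad\text{and}\qquad
\E\norm{\vy_j-\vy^*(\vx_j)}\le3\tau/\mu .
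\]
Since $K_{\rm out}\ge d_ym^2$, Lemma~\ref{lem:sgd} gives $\E\norm{\vy_{\rm out}-\vy^*(\vx_j)}\le\sqrt{164}\,L/(\mu m)\le\tau/\mu$.
The function $r(\vx_j,\cdot)$ is Lipschitz with constant $2M+2/\eta_y=18M$, so
\[
\E[r(\vx_j,\vy_{\rm out})]\le7\kappa\tau+18M\cdot4\tau/\mu=79\kappa\tau\le\epsilon .
\]

It remains to count evaluations. We have $T\ge768(L/\tau)^2\ge\kappa m$, because $\kappa\le L/\tau$ and $m\le41L/\tau$.
Hence the first batch and the last call each cost at most $2dmT$.
Every later iteration costs at most $2p\tilde b+4b=6dm$ in expectation, and the first call costs $2K_{\rm in}$.
The total is at most $2K_{\rm in}+10dmT$, where
\[
dmT=\fO\Big(d\cdot\frac{\kappa L}\epsilon\cdot\frac{\kappa^2M\Lambda}{\epsilon^2}\Big)
=\fO\Big(\frac{d^3L^5\Lambda}{\mu^3\delta^4\epsilon^3}\Big).
\]
For $\gamma=\delta L$ we have $K_{\rm in}=\fO(d\kappa)=\fO(dm)$, which gives \eqref{eq:cost}.
\end{proof}

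\section{Proofs for the Supplementary Results}

\subsection{Proof of Proposition \ref{prop:example}}

\begin{proof}
The assumptions hold with $\mu=1/8$.
Each coordinate of a uniform point in the unit disk has variance $1/4$, so $f_\delta(x,y)=(x^2-9)y-y^2/16-1/64$.
If $r(x,y)=0$, then $y=\Pi_\fY(8(x^2-9))$. Thus $\nabla_xf_\delta=2xy$ has the sign of $x-3$, which forces $(x,y)=(3,0)$.
The residual $r$ is continuous on a compact set and does not depend on $\epsilon$.
So the bound $\E[r(x_j,y_j)]\le\epsilon$ implies $x_j\to3$ in probability as $\epsilon\to0$.

Smoothing in $y$ alone changes $f$ by a constant, so the partial mode targets $\Pi_\fY(8x_j^2-74)$.
Since $K_{\rm out}\to\infty$, Lemma~\ref{lem:sgd} gives $y_{\rm out}\to-2$ in probability.
If $|x-3|\le1/2$ and $|y+2|\le1/2$, then $\nabla_xf\le-3/2$ on the unit disk around $(x,y)$.
Every $(u,v)\in\partial_\delta f(x,y)$ then has $u\le-3/2$, so $|G_x(x,u)|\ge\min\{3/2,1/(2\eta_x)\}$. This equals $3/2$, since $M\ge L\ge1$.
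\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
On $\fY_\delta$, the regularizer is Lipschitz with constant $\epsilon(D_y+\delta)/(2D_y)\le L$.
So the regularized problem satisfies Assumptions \ref{asm:lip}--\ref{asm:sc} with Lipschitz parameter $2L$, modulus $\mu=\epsilon/(2D_y)$ and gap at most $\Delta+\epsilon D_y/4=\fO(\Delta+\delta L)$.
Apply Theorem~\ref{thm:main} to it with accuracy $\epsilon/2$ and $\gamma=2\delta L$.
Smoothing changes a quadratic by a constant. Hence, on $\fX\times\fY$, removing the regularizer leaves $\nabla_xf_\delta$ unchanged and moves $\nabla_yf_\delta$ by at most $\mu D_y=\epsilon/2$.
It therefore changes $r$ by at most $\epsilon/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nested}}

\begin{proof}
Let $D=D_y+2\delta$. Strong concavity at the midpoint of a diameter of $\fY_\delta$ gives $\mu D^2/8\le LD/2$, that is, $D\le4L/\mu$.
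Given $\vx^\pm$ and $\vy^\pm$, the variable $Q$ has variance at most $L^2D^2/K$ and mean $\Phi(\vx^+)-\Phi(\vx^-)-\Gamma^++\Gamma^-$, where $\Gamma^\pm=\Phi(\vx^\pm)-f(\vx^\pm,\vy^\pm)\in[0,LD]$.
Lemma~\ref{lem:sgd} gives $\E[\Gamma^\pm]\le82d_yL^2/(\mu K)+2\nu L\le84d_yL^2/(\mu K)$. Hence
\[
\E\big|Q-\Phi(\vx^+)+\Phi(\vx^-)\big|^2=\fO\Big(\frac{d_yL^4}{\mu^2K}\Big).
\]
As a maximum of $L$-Lipschitz functions, $\Phi$ is $L$-Lipschitz.
By Proposition~\ref{prop:smooth}(b) for $\Phi$, the error $e_t=\norm{\vu_t-\nabla\Phi_\delta(\vx_t)}$ therefore satisfies
\[
\E[e_t^2]=\fO\Big(\frac{d_xL^2}b+\frac{d_x^2d_yL^4}{\mu^2\delta^2K}\Big),
\]
which is at most $\epsilon^2/16$ for the stated $b$ and $K$.
Put $R_t=\norm{\vx_{t+1}-\vx_t}/\eta_x$. Since $\nabla\Phi_\delta$ is $1/(2\eta_x)$-Lipschitz, the projection inequality gives
\[
\Phi_\delta(\vx_{t+1})-\Phi_\delta(\vx_t)\le\eta_x(-R_t^2+e_tR_t+R_t^2/4)\le\eta_x(e_t^2-R_t^2/2).
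\]
Summing, we get $\E[R_j^2]\le2(\Delta+2\delta L)/(\eta_xT)+\epsilon^2/8\le\epsilon^2/4$.
Thus $\E\norm{G_x(\vx_j,\nabla\Phi_\delta(\vx_j))}\le\E[R_j+e_j]\le\epsilon$, and $\nabla\Phi_\delta(\vx_j)\in\partial_\delta\Phi(\vx_j)$ by Proposition~\ref{prop:smooth}(a).
\end{proof}

\end{document}
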